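\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\softmax}{\operatorname{Softmax}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ad}{a^\dagger}

\title{A Short Proof of the Approximation and Estimation Rates of Transformers\\ with Infinite Dimensional Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takakura and Suzuki (2023) derived dimension-free approximation and estimation rates for Transformers on infinite sequences, for targets whose smoothness is either fixed or dependent on the input. We give a short, self-contained proof. One rule truncates the Fourier series in all cases, an iterated logistic map evaluates it, and attention selects important tokens without random positional codes. For mixed smoothness we obtain the original theorems with smaller networks and fewer logarithms, and the factor $(\log V)^3$ in the window size $V$ becomes $\log\log V$. For anisotropic smoothness we show that the stated rate is false. We prove it with an additional factor $n^{o(1)}$, whose logarithm has the best possible order. In the input-dependent setting this factor may be replaced by a constant depending on $V$.
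\end{abstract}

\section{Introduction}
Transformers \citep{vaswani} are routinely trained on very long sequences, for which classical non-parametric rates say nothing. One explanation is that the target is rough in only a few directions. This was developed for fully connected networks (FNNs) by \citet{suzukinitanda}, and for convolutional networks with infinitely many inputs by \citet{okumoto}. \citet{ts}, henceforth TS, carried it over to Transformers. Their main result is that least squares over a Transformer class attains the rate $n^{-2\ad/(2\ad+1)}$, up to logarithms, for shift-equivariant targets of effective smoothness $\ad$, even when the positions of the important tokens depend on the input.

Their proof has four laborious parts. First, the truncation of the Fourier series splits into cases according to the summability index, with an auxiliary smoothness sequence and an imported counting lemma. Second, the FNN that evaluates the truncated series is also imported; both results come from \citet[Lemmas 17 and 18]{okumoto}. Third, selected tokens are remembered through random, almost orthogonal positional codes, and several interacting errors are tracked through the layers. Finally, the oracle inequality uses a ghost sample, Bernstein's inequality, tail integration and a Gaussian maximal inequality.

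In this paper, we replace all four parts. Our contributions are the following.
\begin{itemize}
\item We prove the approximation theorems from first principles. A frequency block is kept when its benefit exceeds its cost, so one sum controls both size and error. Each frequency is then evaluated by a network of width three. To remember a token, we encode its \emph{importance} instead of its position, which gives explicit, exactly orthogonal codes.
\item We derive the estimation theorems from one exponential moment. The logarithmic factors and the dependence on $V$ improve.
\item We correct the anisotropic statements, which cannot hold as printed. With infinitely many coordinates, a loss of $\exp(c(\log n)^{1/\alpha})$ can be unavoidable, where $\alpha$ is the growth exponent of the smoothness. Our upper bound matches this up to the value of $c$.
\end{itemize}
Theorems~\ref{thm:app}, \ref{thm:app-pw} and \ref{thm:oracle}--\ref{thm:est-pw} have the same numbers as their counterparts in TS.

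\subsection{Other Related Works}
\citet{nishikawa} obtained the rate of TS for state space models, by making them imitate attention. \citet{kim} studied the same function class for in-context learning. In finite dimension, \citet{yangfan} proved nearly optimal FNN rates for mixed and anisotropic smoothness. We know of no other proof of the Transformer theorems of TS.

We keep from TS the overall plan, the use of sinusoids to attend by relative position, the selection of one token per layer with a penalty on earlier choices, and the covering argument. Several other ingredients are classical. Choosing blocks by cost and benefit comes from sparse grids \citep{bungartz}, and treating Fourier modes as ridge functions goes back to \citet{barron93}. The sawtooth approximation of a parabola is due to \citet{yarotsky}, and the link between the logistic map and angle doubling appears in \citet{ulam}. \citet{perekrestenko} built cosine networks of the same size as ours from Taylor polynomials; see also \citet{huybrechs}. Exponential moment proofs of oracle inequalities appear in \citet{barron91} and \citet{zhang}. Our lower bound uses the random sign method of \citet{antos}.

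\subsection{Notations}
We write $[m]=\{1,\dots,m\}$. For vectors, matrices and sequences, $\norm{\cdot}_\infty$ is the supremum of the absolute entries; for functions it is also a supremum over inputs. The norm of $L^p(P_X)$ is $\norm{\cdot}_{p,P_X}$. We put $\eta(x)=\max\{x,0\}$, and $e_j$ is a standard basis vector. The shift of $X=(x_j)_{j\in\Z}$ is $(\Sigma_iX)_j=x_{i+j}$. The symbol $\log$ has base $2$, and $\log V$ is read as $\max\{2,\log V\}$. The constant $C$ may change from line to line.

\section{Problem Settings}
\subsection{Non-parametric Regression Problems}
Let $P_X$ be a shift-invariant probability measure on $[0,1]^{d\times\Z}$ with support $\Omega$, and let $F^\circ:\Omega\to\R^\Z$. The data are $n$ independent copies of $(X,Y)$, where $X\sim P_X$ and $Y=F^\circ(X)+\xi$. The entries of $\xi$ are independent $N(0,\sigma^2)$ variables, independent of $X$. Given $l\le r$, an empirical risk minimization (ERM) estimator $\hat F$ minimizes $\sum_{i=1}^n\sum_{j=l}^r(F_j(X^{(i)})-Y_j^{(i)})^2$ over a class of functions. Its risk is
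\[
R_{l,r}(\hat F,F^\circ)=\E\,\mathcal E(\hat F),\qquad
\mathcal E(F):=\frac1{r-l+1}\sum_{j=l}^r\norm{F_j-F_j^\circ}_{2,P_X}^2 .
\]

\subsection{Transformer Architecture}
We use the architecture of TS.

(i) An FNN in $\Psi(L,W,S,B)$ consists of $L$ affine maps separated by $\eta$. Its hidden widths are at most $W$. It has at most $S$ nonzero parameters, each of absolute value at most $B$.

(ii) An attention layer in $\mathcal A(U,D,H,B)$ acts on a sequence of vectors $z_j\in\R^D$ by
\[
g(Z)_i=z_i+\sum_{h=1}^H\sum_{|j-i|\le U}A^h_{ij}V_hz_j,\qquad
A^h_{i\cdot}=\softmax\big((\ip{K_hz_j,Q_hz_i})_{|j-i|\le U}\big).
\]
Here $K_h,Q_h,V_h\in\R^{D\times D}$ have entries bounded by $B$, and $\softmax(v)_j=e^{v_j}/\sum_ke^{v_k}$.

(iii) The embedding is $\mathrm{Enc}(X)_j=Ex_j+p_j\in\R^D$, where $D\ge d$, $\norm E_\infty\le B$, and $P=(p_j)$ is fixed.

The class $\mathcal T(M,U,D,H,L,W,S,B)$ consists of the maps $f_M\circ g_M\circ\dots\circ f_1\circ g_1\circ\mathrm{Enc}$ with $g_k\in\mathcal A(U_k,D,H,B)$ and $f_k\in\Psi(L,W,S,B)$. Each $f_k$ acts on every token separately, and $f_M$ is scalar valued. Clipping the outputs to $[-R,R]$ gives the class $\mathcal T_R$.

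\section{Function Spaces}
The target is shift-equivariant, that is, $F^\circ_i=F^\circ_0\circ\Sigma_i$. It therefore suffices to describe $F_0^\circ$.

\subsection{Anisotropic and Mixed Smoothness}
Let $f$ be square integrable for the uniform measure on a unit cube with countably many coordinates $\nu$, and let $c_w(f)$ be its Fourier coefficients. For a finitely supported array $s$ of non-negative integers, put $|s|=\sum_\nu s_\nu$ and
\[
\delta_s(f)(x)=\sum_{w:\ \lfloor2^{s_\nu-1}\rfloor\le|w_\nu|<2^{s_\nu}\ \forall\nu}c_w(f)\,e^{2\pi\mathrm i\ip{w,x}} .
\]
This block has exactly $2^{|s|}$ frequencies. It is unchanged if we use instead the real orthonormal basis $\psi_w$ of products of $1$, $\sqrt2\cos(2\pi|w_\nu|x_\nu)$ and $\sqrt2\sin(2\pi|w_\nu|x_\nu)$, as TS do.\footnote{The displayed definition in TS omits the absolute value on $w_\nu$. It appears in their next sentence, and is needed for the blocks to exhaust the basis.}

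Let $a=(a_\nu)$ be positive, with increasing rearrangement $\bar a_1\le\bar a_2\le\cdots$. The two types of smoothness are
\begin{align*}
\text{mixed:}&\quad\gamma(s)=\textstyle\sum_\nu a_\nu s_\nu,&\ad&=\bar a_1;\\
\text{anisotropic:}&\quad\gamma(s)=\max_\nu a_\nu s_\nu,&\ad&=\big(\textstyle\sum_\nu1/a_\nu\big)^{-1}.
\end{align*}
For $p\ge2$ and $\theta\ge1$, the space $\mathcal F^\gamma_{p,\theta}$ on $[0,1]^{d\times\Z}$ is normed by the $\ell^\theta$ norm of $(2^{\gamma(s)}\norm{\delta_s(f)}_{p,P_X})_s$.

The anisotropic correction will be expressed through the following function.
\begin{definition}\label{def:rho}
For mixed smoothness, $\rho\equiv0$. For anisotropic smoothness, $\rho$ is any concave function on $[0,\infty)$ with $\#\{\nu:a_\nu\le t\}\le\rho(t)$ and $\rho(t)=o(t)$ as $t\to\infty$.
\end{definition}
Such a $\rho$ is non-decreasing and subadditive. It exists whenever $\ad>0$: then $\sum_\nu1/a_\nu<\infty$, so the counting function is $o(t)$, and so is its least concave majorant. If $\bar a_\nu\ge\nu^\alpha$ with $\alpha>1$, we may take $\rho(t)=t^{1/\alpha}$. If there are finitely many coordinates, we may take $\rho$ constant.

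\subsection{Piecewise Anisotropic and Mixed Smoothness}
Fix $V\ge1$ and an \emph{importance function} $\mu:\Omega\to\R^\Z$. For $X\in\Omega$, list the positions $-V,\dots,V$ as $\pi(1),\dots,\pi(2V+1)$ in decreasing order of $\mu_j(X)$. We require $\mu$ to be \emph{well separated}: for constants $c,\beta>0$ and all $X\in\Omega$,
\begin{equation}\label{eq:sep}
\mu_{\pi(k)}(X)\ge\mu_{\pi(k+1)}(X)+ck^{-\beta}\qquad(k\in[2V]).
\end{equation}
Put $\Pi(X)=(x_{\pi(1)},\dots,x_{\pi(2V+1)})$. The class $\mathcal P^\gamma_{p,\theta}$ consists of functions $f\circ\Pi$ with $f\in L^2([0,1]^{d\times(2V+1)})$, normed by the $\ell^\theta$ norm of $(2^{\gamma(s)}\norm{\delta_s(f)\circ\Pi}_{p,P_X})_s$.

\paragraph{Conventions.}
We make explicit three conventions that TS use tacitly. First, $\ad>0$, since network sizes involve $2^{T/\ad}$. Second, a function is identified $P_X$-almost everywhere with the sum of its blocks; this matters because $P_X$ may be singular. Third, constants may depend on a bound for the Fourier coefficients of $F_0^\circ$ (or $f$) and $\mu_0$. The $L^2$ norm on the cube is such a bound, and so is the supremum on the cube.

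Constants may also depend on $d,R,\sigma,\ad,\rho$ and the constants in the assumptions below, including $\bar a_2-\bar a_1$ in the mixed case. They do not depend on $T,n,l,r$, and they depend on $V$ only through the choice of $\rho$.

\section{Approximation Error Analysis}
Throughout, $T\ge2$ and $N:=2^{T/\ad}$. The positional encoding is $p_j=(0,\dots,0,\cos j\phi,\sin j\phi)^\top$, for any $\phi$ with $1\le(2U_1+1)\phi\le2\pi$.

\subsection{Mixed and Anisotropic Smoothness}
\begin{assumption}\label{as:fixed}
$F^\circ$ is shift-equivariant, $F_0^\circ$ lies in the unit ball of $\mathcal F^\gamma_{p,\theta}$, and $\norm{F_0^\circ}_\infty\le R$. Moreover, $\bar a_\nu\ge\nu^\alpha$ for some $\alpha>0$, and $a_{ij}\gtrsim\log(|j|+1)$. In the mixed case, $\bar a_1<\bar a_2$.
\end{assumption}

\begin{theorem}\label{thm:app}
Under Assumption~\ref{as:fixed}, there is $\hat F\in\mathcal T(M,U,D,H,L,W,S,B)$ such that
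\begin{equation}\label{eq:err}
\norm{\hat F_i-F_i^\circ}_{2,P_X}\le\norm{\hat F_i-F_i^\circ}_{p,P_X}\lesssim2^{-T+C\rho(T)}\qquad(i\in\Z),
\end{equation}
where
\[
M=1,\quad\log U_1\lesssim T,\quad D,H\lesssim T^{1/\alpha},\quad L\lesssim T^2,\quad W\lesssim N,\quad S\lesssim T^2N,\quad\log B\lesssim T.
\]
\end{theorem}
Appendix~\ref{app:app} contains the proof. TS state the error $2^{-T}$, with the same $M,U_1,D,H$ and the larger allowances
\begin{equation}\label{eq:ts}
L\sim\max\{T^{2/\alpha},T^2\},\quad W\sim T^{1/\alpha}N,\quad S\sim T^{2/\alpha}LN,\quad\log B\sim\max\{T^{1/\alpha},T\}.
\end{equation}

\begin{remark}\label{rem:pad}
Our networks also belong to the larger classes of TS. Surplus heads receive $V_h=0$, surplus coordinates (including positional ones) are ignored, and surplus blocks act as the identity. An FNN is deepened through $x=\eta(x)-\eta(-x)$, at a cost of $O(L)$ parameters for each coordinate in use.
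\end{remark}

\subsection{Piecewise Smoothness}
\begin{assumption}\label{as:pw}
$F^\circ$ is shift-equivariant, $F_0^\circ$ lies in the unit ball of $\mathcal P^\gamma_{p,\theta}$, and $\norm{F_0^\circ}_\infty\le R$. Moreover, $\bar a_\nu\ge\nu^\alpha$ and $a_{ij}\gtrsim j^\alpha$ for some $\alpha>0$. In the mixed case, $\bar a_1<\bar a_2$. The function $\mu$ obeys \eqref{eq:sep}, and Assumption~\ref{as:fixed} holds for it with $p=\infty$ and $R=1$.
\end{assumption}

\begin{theorem}\label{thm:app-pw}
Under Assumption~\ref{as:pw}, the bound \eqref{eq:err} holds for some $\hat F\in\mathcal T(M,U,D,H,L,W,S,B)$ with
\begin{gather*}
M\lesssim T^{1/\alpha},\quad\log U_1\lesssim\log T,\quad U_k=V\ (k\ge2),\quad D\lesssim T^{\max\{1,\beta\}/\alpha},\quad H\lesssim(\log T)^{1/\alpha},\\
L\lesssim T^2,\quad W\lesssim N,\quad S\lesssim T^2N,\quad\log B\lesssim T+\log\log V .
\end{gather*}
\end{theorem}
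Appendix~\ref{app:pw} contains the proof. TS use the same $M,U,H$, the sizes \eqref{eq:ts} with $\log\log V$ added to $\log B$, and the larger dimension $D\sim T^{2(\beta+1)/\alpha}\log V$.

The idea is to regard the query as a piecewise linear function on the importance axis. Initially it is the identity, so the most important token wins. Each winner then lowers this function near its own importance. By \eqref{eq:sep}, no other token is affected, so the next layer finds the runner-up.

\section{Estimation Error Analysis}
We pass from approximation to estimation through covering numbers.
\begin{definition}
$\mathcal N(\mathcal F,\delta)$ is the least size of a subset of $\mathcal F$ that approximates every member of $\mathcal F$ within $\delta$ in $\norm\cdot_\infty$.
\end{definition}

\begin{theorem}\label{thm:oracle}
Suppose that $F^\circ$ and all members of $\mathcal F$ are bounded by $R$. For every $\delta>0$, an ERM estimator over $\mathcal F$ satisfies
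\[
R_{l,r}(\hat F,F^\circ)\le4\inf_{F\in\mathcal F}\mathcal E(F)+(16\sigma^2+8R^2)\frac{\ln\mathcal N(\mathcal F,\delta)}n+(20R+8\sigma)\delta .
\]
\end{theorem}

\begin{theorem}\label{thm:cover}
If $B\ge\max\{1,\norm P_\infty\}$ and $0<\delta<1$, then
\[
\log\mathcal N(\mathcal T(M,U,D,H,L,W,S,B),\delta)\lesssim M^3L(S+HD^2)\log(2BDHW/\delta).
\]
\end{theorem}
These are proved in Appendices~\ref{app:oracle} and~\ref{app:cover}. We now take $T=\frac{\ad}{2\ad+1}\log n$, with $n$ large enough that $T\ge2$.

\begin{theorem}\label{thm:est}
Under Assumption~\ref{as:fixed}, an ERM estimator over $\mathcal T_R$, with the sizes of Theorem~\ref{thm:app}, satisfies for all $l\le r$
\[
R_{l,r}(\hat F,F^\circ)\lesssim n^{-\frac{2\ad}{2\ad+1}}\,2^{C\rho(\log n)}(\log n)^5 .
\]
\end{theorem}

\begin{theorem}\label{thm:est-pw}
Under Assumption~\ref{as:pw}, an ERM estimator over $\mathcal T_R$, with the sizes of Theorem~\ref{thm:app-pw}, satisfies for all $l\le r$
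\[
R_{l,r}(\hat F,F^\circ)\lesssim n^{-\frac{2\ad}{2\ad+1}}\,2^{C\rho(\log n)}(\log n)^{4+3/\alpha}(\log n+\log\log V).
\]
\end{theorem}
Appendix~\ref{app:est} proves both theorems and also treats ERM over the larger classes of TS. Their logarithmic factors are, respectively,
\begin{equation}\label{eq:tslogs}
(\log n)^{2/\alpha+2+\max\{4/\alpha,4\}}\quad\text{and}\quad(\log n)^{5/\alpha+2+\max\{4/\alpha,4\}}(\log V)^3 .
\end{equation}

TS have no factor $2^{C\rho}$. For mixed smoothness it equals $1$, so their results follow. For piecewise anisotropic smoothness, the choice $\rho\equiv d(2V+1)$ gives their results with a constant depending on $V$. In the remaining case our bound is weaker than theirs by a factor $n^{o(1)}$, and this cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $\alpha>1$, $d=R=\sigma=1$, $p=\theta=2$, and let $P_X$ be uniform. There are an anisotropic smoothness parameter $a$ and $c'>0$ with the following property. For every sequence of estimators based on $(X^{(i)},Y_0^{(i)})_{i\le n}$, some $F^\circ$ satisfying Assumption~\ref{as:fixed} has
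\[
R_{0,0}(\hat F,F^\circ)\ge n^{-\frac{2\ad}{2\ad+1}}\,2^{c'(\log n)^{1/\alpha}}\quad\text{for infinitely many }n .
\]
\end{theorem}
Thus the anisotropic case of Theorem~5.4 of TS is false. So is that of their Theorem~4.2, which by Theorems~\ref{thm:oracle} and~\ref{thm:cover} would give a merely logarithmic loss. The faulty step is the frequency count in the proof of their Theorem~D.3, which neglects the rounding of $T/\bar a_\nu$ in an unbounded number of coordinates. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}, and shows that the piecewise anisotropic constant must depend on $V$. The upper bounds do not use that appendix.

\section{Conclusion}
The rates of Takakura and Suzuki follow from one truncation rule, one univariate network, an explicit selection mechanism and one exponential moment. The proof gives stronger bounds for mixed smoothness, and it identifies the correction that anisotropic smoothness requires.

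\appendix

\section{Auxiliary Lemmas}
The first lemma is standard; for (ii), compare \citet{edelman}.
\begin{lemma}\label{lem:soft}
(i) If $v_j$ exceeds each of the other $m$ entries of $v$ by at least $b$, then $\norm{\softmax(v)-e_j}_1\le2me^{-b}$.
(ii) For all $v,v'$, we have $\norm{\softmax(v)-\softmax(v')}_1\le2\norm{v-v'}_\infty$.
\end{lemma}
\begin{proof}
In (i), each of the other weights is at most $e^{-b}$. For (ii), the derivative of $A=\softmax(v)$ in direction $h$ has entries $A_j(h_j-\ip{A,h})$, so its $\ell^1$ norm is at most $2\norm h_\infty$.
\end{proof}

Let $a$ be as in Assumption~\ref{as:fixed} or~\ref{as:pw}, and put $I=\{\nu:a_\nu\le(1+1/\ad)T\}$. Since $\bar a_\nu\ge\nu^\alpha$, we have $|I|\lesssim T^{1/\alpha}$.

\begin{lemma}\label{lem:trunc}
There is a set $\mathcal S$ of arrays supported in $I$ such that
\[
\sum_{s\in\mathcal S}2^{|s|}\le N,\qquad\sum_{s\notin\mathcal S}2^{-\gamma(s)}\lesssim2^{-T+C\rho(T)} .
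\]
\end{lemma}
\begin{proof}
Write $A=\ad$, and number the coordinates so that $a_\nu=\bar a_\nu$. We claim that for some $C\ge1$ and all real $t\le T$,
\[
\Phi(t):=\sum_s\min\big\{2^{|s|-t/A},\,2^{t-\gamma(s)}\big\}\le G:=C^{1+\rho(T)} .
\]
Given this, take $t=T-A\log G$, and let $\mathcal S$ consist of those $s$ for which the first term attains the minimum. The two sums in the lemma are then at most $G2^{t/A}=N$ and $G2^{-t}=G^{1+A}2^{-T}$. Each $s\in\mathcal S$ has $\gamma(s)\le(1+1/A)T$, so it is supported in $I$.

To prove the claim, put $\zeta=\gamma(s)-A|s|$. In the mixed case $\zeta=\sum_{\nu\ge2}(a_\nu-a_1)s_\nu\ge0$. In the anisotropic case $\zeta\ge0$ follows by summing $s_\nu\le\gamma(s)/a_\nu$. With $u=|s|-t/A$, the two exponents in $\Phi$ are $u$ and $-Au-\zeta$. Their minimum is at most $-\epsilon(|u|+\zeta)$, where $\epsilon=\min\{A,1/(2+A)\}$. Indeed, use the second exponent if $u\ge0$, and their average with weights $1-\epsilon$ and $\epsilon$ if $u<0$. Hence
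\begin{equation}\label{eq:phi}
\Phi(t)\le\sum_{k\ge0}2^{-\epsilon|k-t/A|}\sum_{|s|=k}2^{-\epsilon\zeta}.
\end{equation}

\emph{Mixed smoothness.} The entry $s_1$ is determined by $k$ and the other entries. So the inner sum is at most $\prod_{\nu\ge2}(1-2^{-\epsilon(a_\nu-a_1)})^{-1}$, which is finite because $a_2>a_1$ and $a_\nu\ge\nu^\alpha$. Thus $\Phi(t)\lesssim1$.

\emph{Anisotropic smoothness.} If $|s|=k$, the numbers $s_\nu-Ak/a_\nu$ sum to zero and are at most $\zeta/a_\nu$. Their absolute values therefore sum to at most $2\zeta/A$. If also $j\le\zeta<j+1$, then $s$ is supported on the coordinates with $a_\nu\le Ak+j+1$, and
\[
2^{-\epsilon\zeta}\le2^{-\epsilon j/2}\prod_{\nu:\ a_\nu\le Ak+j+1}2^{-(\epsilon A/4)|s_\nu-Ak/a_\nu|}.
\]
Summing over each $s_\nu$ separately gives at most $C_0=2/(1-2^{-\epsilon A/4})$ per coordinate. Therefore
\[
\Phi(t)\le\sum_{k,j\ge0}2^{-\epsilon|k-t/A|-\epsilon j/2}\,C_0^{\rho(Ak+j+1)} .
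\]
Finally, $\rho(Ak+j+1)\le\rho(T)+\rho(A|k-t/A|+j+1)$. Since $\rho$ is sublinear, the geometric decay absorbs the last term, and $\Phi(t)\lesssim C_0^{\rho(T)}$.
\end{proof}

\section{Approximation Ability of FNN}
\begin{lemma}\label{lem:sine}
For each integer $k\ge2$, there is an FNN $h$ of width $3$, depth $2k^2+1$ and parameters bounded by $4$, such that $|h(t)-\sin^2t|\le2^{-k}(1+|t|^3)$ whenever $|t|\le2^{k-1}$.
\end{lemma}
\begin{proof}
On $[0,1]$, let $q(x)=4x(1-x)$ and $\tau(x)=2\eta(x)-4\eta(x-\frac12)$. Direct substitution gives $q=\tau+\frac14q\circ\tau$. Iterating this identity shows that $\tilde q=\sum_{j=1}^{2k}4^{1-j}\tau^{\circ j}$ satisfies $0\le\tilde q\le q$ and $q-\tilde q\le4^{-2k}$. The function $\tilde q$ needs $2k$ hidden layers, each with two units for $\tau$ and one for the partial sum.

Put $v=2^{-k}t$ and $h(t)=\tilde q^{\circ k}(\frac12+v)$. Since $q(\sin^2x)=\sin^22x$, we have
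\[
\sin^2t=q^{\circ k}\big(\sin^2(\tfrac\pi4+v)\big)=q^{\circ k}\big(\tfrac12+\tfrac12\sin2v\big).
\]
The two starting points differ by at most $|v|^3$, and $q$ is $4$-Lipschitz. So the error is at most $4^k(|v|^3+4^{-2k})\le2^{-k}(|t|^3+1)$.
\end{proof}

Let $f$ have bounded Fourier coefficients, and put $f_T=\sum_{s\in\mathcal S}\delta_s(f)$. This is a function of the coordinates in $I$. Put $\varepsilon_T=2^{-T}N^{-2}$.

\begin{lemma}\label{lem:fnn}
There is $\hat f\in\Psi(L,W,S,B)$ with $L\lesssim T^2$, $W,B\lesssim N$ and $S\lesssim T^2N$, such that $|\hat f(z')-f_T(z)|\lesssim2^{-T}$ whenever $z\in[0,1]^I$ and $\norm{z'-z}_\infty\le\varepsilon_T$.
\end{lemma}
\begin{proof}
Taking real parts gives, with phases $|b_w|\le\pi/2$,
\[
f_T(z)=\sum_w|c_w(f)|\,\big(1-2\sin^2(\pi\ip{w,z}+b_w)\big).
\]
There are at most $N$ terms. A frequency $w$ from block $s\in\mathcal S$ has $\norm w_1\le2^{|s|}\le N$, and it has at most $|s|\le\log N$ nonzero entries. Hence replacing $z$ by $z'$ changes the sum by $O(N^2\varepsilon_T)$, and the arguments of the sines stay in $[-8N,8N]$. Now replace each $\sin^2$ by the network of Lemma~\ref{lem:sine}, with $k=\lceil T+4\log N+10\rceil\lesssim T$. This adds a total error $O(2^{-T})$, and each term uses $O(T^2)$ parameters.
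\end{proof}

\section{Proof of Theorem~\ref{thm:app}}\label{app:app}
Since $a_{ij}\gtrsim\log(|j|+1)$, we can choose $U=U_1\ge1$ with $\log U\lesssim T$ such that $|j_0|\le U$ for all $(i_0,j_0)\in I$. The embedding keeps $x_j$ and $(\cos j\phi,\sin j\phi)$, and leaves one empty coordinate for each element of $I$.

Give each $(i_0,j_0)\in I$ one head. Its key at $j$ is $(\cos j\phi,\sin j\phi)$. Its query at $i$ is $(\cos i\phi,\sin i\phi)$, rotated by $j_0\phi$ and multiplied by a constant $\chi$. Its value copies $X_{i_0,j}$ into the reserved coordinate.

The score of position $j$ is $\chi\cos((i+j_0-j)\phi)$. Within the window, $|i+j_0-j|\phi\le2U\phi\le2\pi-\phi$. So $j=i+j_0$ wins by at least $\chi(1-\cos\phi)$. Take
\[
\chi=(1-\cos\phi)^{-1}\ln(4U/\varepsilon_T)\lesssim U^2T .
\]
By Lemma~\ref{lem:soft}(i), the reserved coordinates at position $i$ hold $((\Sigma_iX)_\nu)_{\nu\in I}$ up to $\varepsilon_T$.

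Apply to them the FNN of Lemma~\ref{lem:fnn} for $f=F_0^\circ$. Then $|\hat F_i-f_T\circ\Sigma_i|\lesssim2^{-T}$ everywhere. For every $\theta$, membership in the unit ball gives $\norm{\delta_s(f)}_{p,P_X}\le2^{-\gamma(s)}$. By shift invariance and Lemma~\ref{lem:trunc},
\begin{equation}\label{eq:tail}
\norm{F_i^\circ-f_T\circ\Sigma_i}_{p,P_X}=\norm{f-f_T}_{p,P_X}\le\sum_{s\notin\mathcal S}2^{-\gamma(s)}\lesssim2^{-T+C\rho(T)} .
\end{equation}
This proves the theorem, including the case $p=\infty$.\qed

\section{Proof of Theorem~\ref{thm:app-pw}}\label{app:pw}
Write $F_0^\circ=f\circ\Pi$. Since $a_{ij}\gtrsim j^\alpha$, there is $m\in[2V+1]$ with $m\lesssim T^{1/\alpha}$ and $I\subset[d]\times[m]$. So we only need the $m$ most important tokens of each window. We may assume $c\le1$. Put $\Delta=cm^{-\beta}$ and $J=\lceil16/\Delta\rceil$.

\paragraph{Encoding the importance.}
Apply Theorem~\ref{thm:app} to $\mu$, with $p=\infty$ and a large multiple of $\log T$ in place of $T$. The correction $\rho$ for $\mu$ is sublinear, so one block computes $\hat\mu_j$ with $|\hat\mu_j-\mu_j|\le\Delta/4$ for all $j$, almost surely. Put $y_j=J(\hat\mu_j+2)/4\in[0,J]$.

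Fix a position $i$, and list its window $\{j:|j-i|\le V\}$ as $j_1,j_2,\dots$ in decreasing order of $\mu_j$. As $\mu$ is shift-equivariant, $\Pi(\Sigma_iX)=(x_{j_1},x_{j_2},\dots)$, and \eqref{eq:sep} gives
\begin{equation}\label{eq:gap}
y_{j_k}\ge y_{j_{k'}}+2\qquad(k\le m,\ k<k').
\end{equation}
Define the code $u_j=(\eta(1-|y_j-t|))_{t=0}^J$. It is a probability vector with mean $y_j$, supported on the one or two integers at distance less than $1$ from $y_j$. Hence
\begin{equation}\label{eq:code}
0\le\ip{u_j,u_{j'}}\le1,\qquad\ip{u_j,u_j}\ge\tfrac12,\qquad\ip{u_j,u_{j'}}=0\ \text{ if }|y_j-y_{j'}|\ge2 .
\end{equation}
Since $\eta(1-|x|)=\eta(x+1)-2\eta(x)+\eta(x-1)$, one more hidden layer computes $u_j$. We let the first FNN output, at each position $j$, the token $x_j$, the code $u_j$, a register $v_j=(0,1,\dots,J)$, and $m$ empty slots in $\R^d$.

\paragraph{Selecting the tokens.}
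We add $m$ attention layers, each with one head and window $V$, separated by identity FNNs. In the $k$-th of them, the key is $u_j$ and the query is $\chi v_i$. The value writes $x_j$ into slot $k$ and adds $-(2J+4)u_j$ to the register. The tokens and codes never change. Put
\[
\varepsilon=\min\Big\{\varepsilon_T,\ \frac1{2m(2J+4)}\Big\},\qquad\chi=\ln(4V/\varepsilon).
\]
We show by induction that the attention weights $A^{(k)}$ at position $i$ satisfy $\norm{A^{(k)}-e_{j_k}}_1\le\varepsilon$. On entering layer $k$,
\[
\ip{u_j,v_i}=y_j-(2J+4)\sum_{k'<k}\sum_{j'}A^{(k')}_{j'}\ip{u_j,u_{j'}} .
\]
Replacing each $A^{(k')}$ by $e_{j_{k'}}$ changes this by at most $(2J+4)m\varepsilon\le\frac12$. By \eqref{eq:gap} and \eqref{eq:code}, the resulting number is at most $J-(J+2)=-2$ for $j\in\{j_1,\dots,j_{k-1}\}$, and it equals $y_j\ge0$ for every other $j$ in the window. So $j_k$ wins by at least $2$ after the replacement, and by at least $1$ before it. Lemma~\ref{lem:soft}(i) gives $\norm{A^{(k)}-e_{j_k}}_1\le4Ve^{-\chi}=\varepsilon$, as required.

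\paragraph{Evaluating the target.}
Slot $k$ now holds $x_{j_k}$ up to $\varepsilon_T$. We take the network of Lemma~\ref{lem:fnn} as the last FNN. Then $|\hat F_i-f_T\circ\Pi\circ\Sigma_i|\lesssim2^{-T}$ almost surely. The estimate \eqref{eq:tail}, with $\delta_s(f)\circ\Pi$ in place of $\delta_s(f)$, gives \eqref{eq:err}.

For the sizes, we have $M=m+1$, $D\lesssim m+J+(\log T)^{1/\alpha}$ and $\chi\lesssim T+\log V$. The first block has $\log U_1\lesssim\log T$, $H\lesssim(\log T)^{1/\alpha}$ and depth $O((\log T)^2)$. Every FNN but the last has width, sparsity and weights polynomial in $T$, hence $O(N)$.\qed

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
In this proof $\ip{u,v}=(r-l+1)^{-1}\sum_{j=l}^ru_jv_j$, with norm $|\cdot|$. For $F\in\mathcal F$, let $h=F(X)-F^\circ(X)$ and
\[
Z_F=|F(X)-Y|^2-|F^\circ(X)-Y|^2=|h|^2-2\ip{\xi,h}.
\]
Then $\E Z_F=\mathcal E(F)$, and $\hat F$ minimizes the sample mean $\bar Z_F$. Given $X$, the variable $\ip{\xi,h}$ is centered Gaussian with variance at most $\sigma^2|h|^2$. For $\lambda=1/(4\sigma^2+2R^2)$, we obtain
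\[
\E e^{-\lambda Z_F}\le\E e^{-(\lambda-2\lambda^2\sigma^2)|h|^2}\le\E e^{-\lambda|h|^2/2}\le1-\lambda\mathcal E(F)/4\le e^{-\lambda\mathcal E(F)/4}.
\]
The third step uses $\lambda|h|^2/2\le1$ and $e^{-x}\le1-x/2$ on $[0,1]$.

By independence, $G_F=\mathcal E(F)/4-\bar Z_F$ satisfies $\E e^{n\lambda G_F}\le1$. For a minimal $\delta$-cover $\mathcal C$, Jensen's inequality gives
\[
\E\max_{F\in\mathcal C}G_F\le\frac1{n\lambda}\ln\sum_{F\in\mathcal C}\E e^{n\lambda G_F}\le\frac{\ln\mathcal N(\mathcal F,\delta)}{n\lambda}.
\]
Moving $F$ by at most $\delta$ within $\mathcal F$ changes $G_F$ by at most $5R\delta+\frac{2\delta}n\sum_i|\xi^{(i)}|$, and $\E|\xi|\le\sigma$. Hence
\[
\tfrac14\E\,\mathcal E(\hat F)\le\E\bar Z_{\hat F}+\frac{\ln\mathcal N(\mathcal F,\delta)}{n\lambda}+(5R+2\sigma)\delta .
\]
Finally, $\E\bar Z_{\hat F}\le\E\bar Z_F=\mathcal E(F)$ for every $F\in\mathcal F$.\qed

\section{Proof of Theorem~\ref{thm:cover}}\label{app:cover}
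Put $\Gamma=2BDHW$, and pad all hidden layers with zeros to width $W$. A Transformer is a chain of $\ell\le3ML$ maps: the embedding, $M$ attention layers, and affine maps possibly followed by $\eta$. Each has at most $\Gamma^2$ parameters. Each sends inputs of supremum norm at most $b$, where $b\ge1$, to outputs of norm at most $\Gamma b$. So we may take $b=\Gamma^{\ell-1}$ along the whole chain.

Suppose the parameters of one map move by at most $\epsilon$ and its input by at most $\epsilon'$. If it is not an attention layer, its output moves by at most $\Gamma\epsilon'+\Gamma b\epsilon$. In an attention layer, the scores move by at most $2D^3B^2b^2(\epsilon+\epsilon')$. The values are bounded by $DBb$ and move by at most $DBb(\epsilon+\epsilon')$. The weights sum to one, so by Lemma~\ref{lem:soft}(ii) the output moves by at most
\[
(1+HDBb+4HD^4B^3b^3)(\epsilon+\epsilon')\le\Gamma^{4\ell}(\epsilon+\epsilon').
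\]
Thus each map creates an error of at most $\Gamma^{4\ell}\epsilon$, which the later maps amplify by at most $\Gamma^{\ell+4\ell M}$. The network is therefore $\Gamma^{10\ell M}$-Lipschitz in its parameters.

Round all parameters toward zero on a grid of mesh $\delta\Gamma^{-10\ell M}$. The rounded networks lie in the class and form a $\delta$-cover. Each is described by at most $M(S+4HD^2)$ pairs of a parameter position and a value. There are at most $\ell\Gamma^2\cdot3B\Gamma^{10\ell M}/\delta$ choices for each pair. Taking logarithms finishes the proof.\qed

\section{Proof of Theorems~\ref{thm:est} and~\ref{thm:est-pw}}\label{app:est}
Clipping increases neither the approximation error nor the covering number. Combine Theorem~\ref{thm:app} or~\ref{thm:app-pw} with Theorems~\ref{thm:oracle} and~\ref{thm:cover} at $\delta=1/n$. This gives
\begin{equation}\label{eq:final}
R_{l,r}(\hat F,F^\circ)\lesssim2^{-2T+C\rho(T)}+\frac{M^3L(S+HD^2)\log(2BDHWn)}n .
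\end{equation}
Our choice of $T$ makes $2^{-2T}=N/n=n^{-2\ad/(2\ad+1)}$, and we have $L(S+HD^2)\lesssim T^4N$. For Theorem~\ref{thm:est}, $M=1$ and the logarithm is $O(\log n)$. For Theorem~\ref{thm:est-pw}, $M^3\lesssim T^{3/\alpha}$ and the logarithm is $O(\log n+\log\log V)$.\qed

\medskip
By Remark~\ref{rem:pad}, \eqref{eq:final} also holds for ERM over the classes of TS. There $LS\lesssim T^{2/\alpha+\max\{4/\alpha,4\}}N$ and $HD^2\lesssim N(\log V)^2$, where $V$ is omitted for fixed smoothness. So \eqref{eq:final} gives the factors \eqref{eq:tslogs} whenever $\log B\lesssim T^2+\log\log V$. Our constructions permit such a $B$ for every $\alpha$, and \eqref{eq:ts} guarantees it for $\alpha\ge\frac12$. If $\alpha<\frac12$ and one insists on $\log B$ as large as $T^{1/\alpha}$, the summand $2$ in the exponents of \eqref{eq:tslogs} becomes $1/\alpha$. The same is true of the derivation in TS, which uses the same covering bound.

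\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{The smoothness parameter.}
Choose powers of two $1=T_0<T_1<\cdots$ that grow so fast that $\sum_{k'>k}T_{k'}^{1/\alpha-1}\le1/T_k$ for all $k\ge0$. Put $m_0=0$ and $m_k=\lfloor T_k^{1/\alpha}\rfloor$ for $k\ge1$. Let $\bar a_\nu=T_k$ for $m_{k-1}<\nu\le m_k$, and assign these values to the positions $0,1,-1,2,-2,\dots$ in that order. The growth conditions of Assumption~\ref{as:fixed} hold. Also $\sum_{\nu>m_k}1/\bar a_\nu\le1/T_k$, and in particular $\ad\ge1$.

The blocks with $\gamma(s)\le T_k$ contain $N_k=\prod_{\nu\le m_k}(2^{T_k/\bar a_\nu+1}-1)$ frequencies. Since $\frac32\cdot2^j\le2^{j+1}-1\le4^j$ for integers $j\ge1$,
\begin{equation}\label{eq:count}
\tfrac12(3/2)^{m_k}\,2^{T_k/\ad}\le N_k\le4^{T_k}.
\end{equation}
Let $\mathcal W_k$ be the set of frequencies in blocks with $T_{k-1}<\gamma(s)\le T_k$. Then $|\mathcal W_k|=N_k-N_{k-1}\ge N_k/2$.

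\paragraph{The targets.}
For signs $\omega=(\omega_w)$, define
\[
f_\omega=\sum_{k\ge1}b_k\sum_{w\in\mathcal W_k}\omega_w\psi_w,\qquad b_k=2^{-k-T_k}N_k^{-1/2}.
\]
Its squared norm in $\mathcal F^\gamma_{2,2}$ is at most $\sum_k4^{-k}\le1$. The identity $\cos^2+\sin^2=1$ gives $\sum_{w\in\mathcal W_k}\psi_w^2=|\mathcal W_k|$. By the Cauchy--Schwarz inequality and \eqref{eq:count}, the $k$-th term of $f_\omega$ is bounded by $b_kN_k\le2^{-k}$. So $F_i^\circ=f_\omega\circ\Sigma_i$ satisfies Assumption~\ref{as:fixed}.

\paragraph{The risk.}
Take $n_k=4^{T_k}N_k$ samples, and guess $\omega_w$ by the sign of $\ip{\hat F_0,\psi_w}$. Let $\epsilon_k(\omega)\in[0,1]$ be the expected fraction of wrong guesses in $\mathcal W_k$. By Bessel's inequality, the risk is at least $b_k^2|\mathcal W_k|\epsilon_k(\omega)\ge4^{-k-T_k}\epsilon_k(\omega)/2$.

Flipping one sign in $\mathcal W_k$ changes the law of the sample by Kullback--Leibler divergence $2n_kb_k^2\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. So for independent uniform signs, each guess fails with probability at least $\frac14$, and $\E_\omega\epsilon_k\ge\frac14$. Fatou's lemma, applied to $1-\epsilon_k$, yields a single $\omega$ with $\limsup_k\epsilon_k(\omega)\ge\frac14$.

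For this target and infinitely many $k$, the risk is at least $4^{-k-T_k}/16$. By \eqref{eq:count},
\[
4^{-T_k}\ge\Big(\frac{(3/2)^{m_k}}{2n_k}\Big)^{\frac{2\ad}{2\ad+1}}\qquad\text{and}\qquad\log n_k\le4T_k .
\]
Since $m_k=\lfloor T_k^{1/\alpha}\rfloor$ and $4^k\le T_k^2$, the theorem follows.\qed

\paragraph{The piecewise case.}
Fix a large $k$, and let $d=2$ and $V=m_k$. Let the first row of $X$ be a uniformly random shift of a $(2V+1)$-periodic sequence along which $\cos(2\pi X_{1,j})$ takes the values $1,\frac12,\dots,\frac1{2V+1}$. Let the second row be uniform and independent of the first. For a small fixed $c_0>0$, the function $\mu_j=c_0\cos(2\pi X_{1,j})$ satisfies Assumption~\ref{as:fixed} with $p=\infty$ and $R=1$. It satisfies \eqref{eq:sep} with $\beta=2$ and $c=c_0/2$. The second row of $\Pi(X)$ is again uniform.

Put $a_{2,j}=\bar a_j$ for $j\le m_k$. Give the other $3V+2$ entries of $a$ the common value that leaves $\ad$ unchanged. This value is at least $3VT_k\ge(4V+2)^\alpha$ for large $k$, so the growth conditions of Assumption~\ref{as:pw} hold. As targets, apply the first $k$ terms of $f_\omega$ to the second row of $\Pi(X)$. The argument above gives $\E_\omega\epsilon_k\ge\frac14$, so some target has risk at least $4^{-k-T_k}/8$ at $n=n_k$, while $V\le\log n$. Hence the piecewise anisotropic rate of TS cannot hold with a constant independent of $V$.

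\end{document}
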